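# Continuous solutions of metrically multi-regular systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the equations of a metrically multi-regular system are perturbed independently, they admit a common correction satisfying an error bound. We study whether this correction can be chosen continuous for $n$ scalar Lipschitz equations in $m$ real unknowns. If $m\le n+1$, it can, near every point of Fréchet differentiability. If $m\ge n+2$, there are multi-regular systems for which this is impossible near any point. For $m=n+1\ge3$, the first assertion fails under conventional metric regularity. We also construct a uniformly metrically regular scalar Lipschitz equation with three unknowns and two parameters, differentiable at the reference point, which has no continuous implicit function. Under these assumptions neither number can be reduced.

**Keywords:** Variational analysis; metric regularity; multi-regularity; continuous selection; implicit function

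**AMS Subject Classification:** 49J53; 49K40; 26B10; 54C65

## 1. Introduction

Regularity theorems of Lyusternik-Graves type guarantee that a perturbed system is solvable and bound the distance to its solutions by the residual. For smooth systems, a solution obeying such a bound can also be made to depend continuously on the perturbation. This paper examines how far the second conclusion extends to nonsmooth systems.

Following Dmitruk and Kruger [5, 6], a mapping $f=(f_1,\dots,f_n):\mathbb R^m\to\mathbb R^n$ is called *metrically multi-regular* near $x^\circ$ if there exist $\kappa,\delta>0$ such that, for all $x_1,\dots,x_n\in B_\delta(x^\circ)$ and $y\in B_\delta(f(x^\circ))$, some $h\in\mathbb R^m$ satisfies

$$f_i(x_i+h)=y_i\quad(i=1,\dots,n),\qquad \|h\|\le\kappa\max_{1\le i\le n}|y_i-f_i(x_i)|. \tag{1}$$

Conventional *metric regularity* corresponds to $x_1=\dots=x_n$. We call $f$ *continuously multi-regular* near $x^\circ$ if, for some $\kappa$ and $\delta$, the vector $h$ can be chosen as a continuous function of $(x_1,\dots,x_n,y)$. Requiring this only for $x_1=\dots=x_n$ defines *continuous regularity*.

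By [6, Theorem 6.1], a mapping strictly differentiable at $x^\circ$ is multi-regular there exactly when $\nabla f(x^\circ)$ is surjective. In our finite-dimensional setting, the contraction principle then gives a continuous $h$. Criteria for multi-regularity of nonsmooth mappings can be found in [13].

Continuous selections are known for regular mappings with convex inverse images and for their small Lipschitz perturbations [7]. Differentiability at a single point, together with continuity and a surjective derivative, gives a solution continuous at that point, though not necessarily nearby [8]. Metric regularity alone does not give continuous solutions for two equations; see [1, Example 4.2].

Lipschitz, globally regular mappings are also studied under the name of *Lipschitz quotients* [2]. The level sets of such functions on the plane are finite graphs with unbounded edges [9, 14], while a fibre of such a mapping $\mathbb R^3\to\mathbb R^2$ can contain a plane [4].

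We prove the following for Lipschitz mappings.

(i) If $n\le m\le n+1$, multi-regularity near $x^\circ$ and Fréchet differentiability at the single point $x^\circ$ imply continuous multi-regularity (Theorem 3.1).

(ii) If $m=n+1\ge3$, metric regularity near $x^\circ$ and differentiability at $x^\circ$ do not imply even continuous regularity (Example 4.2).

(iii) If $m\ge n+2$, a mapping can be multi-regular near every point and continuously regular near none (Theorem 4.3).

(iv) If $m\ge n+2$ and $n\ge3$, a multi-regular mapping differentiable at $x^\circ$ can fail to have any continuous right inverse near $f(x^\circ)$ (Corollary 5.2).

Lipschitz mappings are differentiable almost everywhere, so (iii) shows that the range of dimensions in (i) is exact for every $n$. By (ii), the independent perturbations introduced in [5, 6] are essential. Assertion (iv) comes from a single scalar equation which is *uniformly metrically regular* in the sense of [6, Section 3]. Its dimensions are minimal among Lipschitz equations differentiable at the reference point (Corollary 5.3).

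We write $B_\rho(x)$ for a closed ball and $B_\rho$ for $B_\rho(0)$. Maximum norms are used in Section 3 and Euclidean norms in Sections 4 and 5. Differentiability always means Fréchet differentiability. A *fibre* is the preimage of a point, a *continuum* is a compact connected set, and an *arc* is a homeomorphic image of $[0,1]$.

## 2. Metric regularity and path lifting

Let $c>0$. We say that a continuous mapping $f:\mathbb R^m\to\mathbb R^n$ satisfies *condition* $(D_c)$ at $x$ if, for every $y\ne f(x)$, there are points $x'$ arbitrarily close to $x$ with

$$\|f(x')-y\|+c\|x'-x\|<\|f(x)-y\|.$$

This condition is local and is invariant under the rescaling $f\mapsto\varepsilon f(\cdot/\varepsilon)$. If $f$ is metrically regular near $x^\circ$ with constant $\kappa<1/c$ in the norms used, then $(D_c)$ holds at all points near $x^\circ$. The next two lemmas are standard.

**Lemma 2.1:** *If a continuous $f$ satisfies $(D_c)$ everywhere, then*

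$$d(x,f^{-1}(y))\le c^{-1}\|f(x)-y\|\qquad\text{for all }x,y. \tag{2}$$

*Estimate (2) is preserved under uniform limits of continuous mappings.*

**Proof:** The function $w\mapsto\|f(w)-y\|+c\|w-x\|$ attains its minimum, and $(D_c)$ forces $f(w)=y$ at a minimizer. Comparison with $w=x$ gives (2). For a uniformly convergent sequence of mappings, the solutions provided by (2) are bounded, and any of their cluster points solves the limiting equation. □

**Lemma 2.2** (cf. [2, Lemma 4.4])**:** *Let $f$ be continuous on $B_{KT}(z)$ and let $e\in\mathbb R^n$. Suppose that, for all $w\in B_{KT}(z)$ and $|t|\le T$, there is $w'$ with $\|w'-w\|\le K|t|$ and $f(w')=f(w)+te$. Then there is a $K$-Lipschitz path $\gamma:[-T,T]\to\mathbb R^m$ with $\gamma(0)=z$ and $f(\gamma(t))=f(z)+te$.*

**Proof:** Starting from $z$, apply the assumption $N$ times with $t=T/N$, and likewise with $t=-T/N$. Interpolate linearly and use the Arzelà-Ascoli theorem as $N\to\infty$. □

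Besides invariance of domain and the Jordan curve theorem, we use the following classical facts; see [10, 12] for (T1)–(T4) and [11] for (T5).

- **(T1)** If two points of a compact metric space lie in different components, the space is the union of two disjoint closed sets, each containing one of the points.
- **(T2)** In a locally compact, locally connected metric space, connected open sets are arcwise connected.
- **(T3)** A nonvanishing continuous complex function on a compact plane set with connected complement has a continuous logarithm.
- **(T4)** For a compact subset $E$ of a closed rectangle, exactly one of the following holds: $E$ contains a continuum joining the horizontal sides; a path in the rectangle joins the vertical sides and misses $E$.
- **(T5)** Every family of pairwise disjoint triods in the plane is countable. Here a *triod* is a union of three arcs which have a common endpoint and are otherwise disjoint.

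## 3. Systems with at most one extra unknown

**Theorem 3.1:** *Let $n\le m\le n+1$. Suppose that $f:\mathbb R^m\to\mathbb R^n$ is Lipschitz and metrically multi-regular near $x^\circ$, and differentiable at $x^\circ$. Then $f$ is continuously multi-regular near $x^\circ$. If $m=n+1$, there is also a continuous real function $\theta$ such that $(\theta,f)$ maps a neighborhood of $x^\circ$ homeomorphically onto an open subset of $\mathbb R^{n+1}$.*

The proof starts with the linearized system and restores the nonlinear equations one at a time. Multi-regularity keeps all the intermediate systems regular, and each step concerns a single function on a topological surface.

The case $m=n$ reduces to $m=n+1$ by adding a dummy variable. So let $m=n+1$, $x^\circ=0$ and $f(0)=0$. We may take $\kappa\ge1$ in (1). Let $L\ge1$ be a local Lipschitz constant of $f$.

By (1), every small $y$ equals $\nabla f(0)h+o(\|y\|)$ for some $h$. Hence $\nabla f(0)$ is surjective, and in suitable linear coordinates $z=(z^0,\dots,z^n)$,

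$$f_i(z)=z^i+o(\|z\|),\qquad i=1,\dots,n. \tag{3}$$

For $a=(a_1,\dots,a_n)\in(\mathbb R^{n+1})^n$ and $0\le k\le n$, put

$$G^k_a(z)=\big(f_1(a_1+z),\dots,f_k(a_k+z),z^{k+1},\dots,z^n\big).$$

**Lemma 3.2:** *There exist $K\ge1$ and $\delta_0>0$ such that the following holds for every $k$ and all $\|a\|,\|z\|\le\delta_0$.*

*(i) If $\|\eta\|\le\delta_0$, then $G_a^k(z+h)=G_a^k(z)+\eta$ for some $h$ with $\|h\|\le K\|\eta\|$.*

*(ii) For each coordinate vector $e_i\in\mathbb R^n$, there is a $K$-Lipschitz path $\gamma$ on $[-\delta_0,\delta_0]$ with $\gamma(0)=z$ and $G_a^k(\gamma(t))=G_a^k(z)+te_i$.*

**Proof:** Apply (1) with $x_i=a_i+z$ for $i\le k$, $x_i=0$ for $i>k$, and $y_i=f_i(x_i)+\eta_i$. We obtain $h$ with $\|h\|\le\kappa\|\eta\|$ which solves the first $k$ equations exactly and satisfies $f_i(h)=\eta_i$ for $i>k$. By (3), there is $\delta_1>0$ such that

$$\|G_a^k(z+h)-G_a^k(z)-\eta\|\le\|\eta\|/2\qquad\text{whenever }\|a\|,\|z\|,\|\eta\|\le\delta_1.$$

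We may assume that $f$ is $L$-Lipschitz on $B_{2\delta_1}$. Iterating the correction, as in the Lyusternik-Graves theorem, gives an exact solution with $K=2\kappa$ whenever $\|z\|\le\delta_1/2$ and $K\|\eta\|\le\delta_1/2$. Take $\delta_0=\delta_1/(2+2K)$. Then (i) holds, and (ii) follows from Lemma 2.2. □

**Proposition 3.3:** *For every $k=0,\dots,n$ there exist $C\ge1$, $\rho\in(0,\delta_0]$ and a continuous real function $\theta$ on $\{\|a\|<\rho,\ \|z\|<\rho\}$ with the following properties. If $\|a\|,\|z\|,\|z'\|<\rho$ and $z\ne z'$ lie in one fibre of $G_a^k$, then*

*(i) $z$ and $z'$ are joined in this fibre by an arc of diameter at most $C\|z-z'\|$;*

*(ii) $\theta(a,z)\ne\theta(a,z')$.*

We normalize $\theta(0,0)=0$. By (ii) and invariance of domain,

$$\Phi(a,z)=(a,\theta(a,z),G_a^k(z)) \tag{4}$$

is a homeomorphism onto an open set. Choose an open cube centered at $0$ in that set, and call its preimage $W$ a *chart* for $G^k$.

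**Proof:** For $k=0$ take $\theta=z^0$. Suppose that the assertion holds for $k-1$, with constants $C,\rho$ and a chart $W$. Choose $\rho_1\in(0,\rho)$ such that $W$ contains all $(a,z)$ with $\|a\|,\|z\|\le\rho_1$.

*Step 1. The surfaces.* Fix $(a,z)\in W$. Let $S$ be the set of points at which all components of $G_a^k$, except possibly the $k$th, take the same values as at $z$. Put

$$\Sigma=\{w\in S:(a,w)\in W\},\qquad g(w)=f_k(a_k+w).$$

The components defining $S$ are shared by $G_a^{k-1}$ and $G_a^k$. Hence the chart identifies $\Sigma$ with an open square, and we regard $\Sigma$ as a topological plane. It is relatively open in $S$ and contains $S\cap B_{\rho_1}$ when $\|a\|\le\rho_1$. By Lemma 3.2(ii), $g$ has no local extrema on $\Sigma$.

Put $C_1=K+C(K+1)$ and $\rho_2=\rho_1/(2+2C_1)$. For $\|a\|\le\rho_2$ we have:

**(A)** *Any $w,w'\in\Sigma\cap B_{\rho_2}$ are joined by a path in $\Sigma$ of diameter at most $C_1\|w-w'\|$.*

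Indeed, use Lemma 3.2(ii) for $G_a^{k-1}$ to move $w'$ until its $k$th coordinate equals $w^k$. Then join the resulting point to $w$ by the induction hypothesis. The whole path lies in $S\cap B_{\rho_1}$.

Let $\varepsilon=1/(4LC_1(4K+1))$. By (3), choose $r>0$ such that $4Kr\le\rho_2$ and $|f_i(w)-w^i|\le\varepsilon r/2$ on $B_{3Kr}$ for all $i$. Put $\rho_3=\varepsilon r/(2L)$ and assume from now on that $\|a\|<\rho_3$. On $B_{3Kr}$, the mapping $G_a^k$ then differs from the projection $w\mapsto(w^1,\dots,w^n)$ by at most $\varepsilon r$. This gives:

**(B)** *Any $w,w'\in\Sigma\cap B_{3Kr}$ with $g(w)=g(w')$ are joined by a path in $\Sigma$ on which $|g-g(w)|\le r/4$.*

To see this, note that $G_a^k$ differs from $G_a^k(w)$ by at most $2\varepsilon r$ on the segment from $w$ to $w'$. Subdivide the segment with mesh at most $\varepsilon r$. By Lemma 3.2(i), each inner node can be moved to the fibre of $w$ through a distance at most $2K\varepsilon r$. The new nodes lie in $\Sigma\cap B_{\rho_2}$, and consecutive ones are at most $(4K+1)\varepsilon r$ apart. Join them using (A). Along the resulting path, $|g-g(w)|\le LC_1(4K+1)\varepsilon r=r/4$.

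*Step 2. Small continua in the fibres.* Let $z\ne z'$ be points of $\Sigma$ of norm less than $\rho_3$, with $g(z)=g(z')=s_0$. Put

$$d=\|z-z'\|,\qquad \Delta=LC_1d,\qquad C_2=(KL+1)C_1.$$

Then $|s_0|\le r/4$ and $\Delta\le r/4$. We claim that $z$ and $z'$ are joined by a continuum lying in their fibre and in $B_{C_2d}(z)$.

By (A), there is a path $\sigma$ from $z$ to $z'$ in $\Sigma$ of diameter at most $C_1d$. On it, $|g-s_0|\le\Delta$. Lemma 3.2(ii) provides paths $\gamma,\gamma':[-r,r]\to\Sigma\cap B_{3Kr}$ with

$$\gamma(s_0)=z,\qquad\gamma'(s_0)=z',\qquad g(\gamma(s))=g(\gamma'(s))=s.$$

Form a path $P^+$ from $z$ to $z'$ by following $\gamma$ up to level $r$, passing to $\gamma'(r)$ by (B), and returning along $\gamma'$. Form $P^-$ in the same way using level $-r$. Except at the endpoints, $g>s_0$ on $P^+$ and $g<s_0$ on $P^-$.

Let $H^\pm$ be the union of $P^\pm\cup\sigma$ with the bounded components of its complement in the plane $\Sigma$. Each of these sets is compact and has connected complement. Since $g$ has no local minima, $g\ge s_0-\Delta$ on $H^+$.

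Take $w\in H^+$ with $g(w)=s_0$. By Lemma 3.2(ii), there is a $K$-Lipschitz path in $S$ starting at $w$, along which $g$ decreases at unit rate for time $2\Delta\le\delta_0$. This path leaves $H^+$. As $H^+$ is compact and $H^+\setminus(P^+\cup\sigma)$ is open in $S$, the path meets $P^+\cup\sigma$. At the meeting point $g\le s_0$, so this point belongs to $\sigma$ and is reached within time $\Delta$. Thus

$$\|w-z\|\le K\Delta+C_1d=C_2d.$$

The symmetric argument applies to $H^-$. Consequently, the compact set

$$E=\{w\in H^+\cup H^-:g(w)=s_0\}$$

lies in $B_{C_2d}(z)$.

Suppose that $z$ and $z'$ lie in different components of $E$. By (T1), there is a continuous real function $\varphi$ on $\Sigma$ which takes only the values $\pm1$ on $E$, with $\varphi(z)=-1$ and $\varphi(z')=1$. The complex function $\varphi+\mathrm i(g-s_0)$ does not vanish on $H^+\cup H^-$. By (T3), applied to $H^+$ and $H^-$ separately, the increments of its argument along $P^+$ and $P^-$ both equal its increment along $\sigma$. But these two increments are $-\pi$ and $\pi$. This contradiction proves the claim.

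*Step 3. The fibres do not branch.* Let $M$ be the intersection of a fibre of $G_a^k$ with $\{\|w\|<\rho_3\}$. It is locally compact. By Step 2, each of its points has arbitrarily small connected neighborhoods, so $M$ is locally connected. Put

$$C_3=4C_2,\qquad\rho_4=\rho_3/(1+C_3),\qquad\rho_5=\rho_4/(1+C_3).$$

By Step 2 and (T2), distinct points $z,z'\in M$ of norm less than $\rho_4$ are joined by an arc in $M$ contained in the open ball of radius $2C_2\|z-z'\|$ about $z$. Its diameter is at most $C_3\|z-z'\|$, which proves (i).

The set $M$ contains no simple closed curve, since $g$ would have a local extremum in the region of $\Sigma$ bounded by it. Hence the arc joining $z$ and $z'$ in $M$ is unique. Denote it by $[z,z']$, and put $[z,z]=\{z\}$.

**(C)** *For $\|a\|,\|z\|,\|z'\|<\rho_5$ with $G_a^k(z)=G_a^k(z')$, the set $[z,z']$ depends continuously on $(a,z,z')$ in the Hausdorff metric.*

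Indeed, let $(a^j,z_j,z_j')\to(a,z,z')$ through such triples. The arc $[z,z']$ lies in $\{\|w\|<\rho_4\}$. Take a finite chain of points along it with small mesh. For large $j$, Lemma 3.2(i) moves these points by $o(1)$ into the fibre of $G^k_{a^j}$ containing $z_j,z_j'$. Join consecutive points, starting at $z_j$ and ending at $z_j'$, by the small arcs just constructed. By uniqueness, their union contains $[z_j,z_j']$. Since the mesh is arbitrary, every Hausdorff cluster point of the sets $[z_j,z_j']$ is a subcontinuum of $[z,z']$. It contains both endpoints and therefore equals $[z,z']$.

**(D)** *If $\|a\|<\rho_5$, then among any three points of one fibre with norms less than $\rho_5$, one lies on the arc joining the other two.*

Suppose that this fails for $z_1,z_2,z_3$. Follow $[z_3,z_1]$ from $z_3$ until it first meets $[z_1,z_2]$. By uniqueness of arcs, the meeting point is neither $z_1$ nor $z_2$, so the fibre contains a triod. Now move all three points for the same time $t$ along paths from Lemma 3.2(ii) with $i=k$. By (C), the failure of (D) persists for all small $t$. We obtain uncountably many disjoint triods in $\Sigma$, contrary to (T5).

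*Step 4. The new coordinate.* We measure arcs by a size function, an idea due to Whitney [16]. By (3) and Lemma 3.2(i), applied at $(t,0,\dots,0)$ with small $t>0$, there is $z_*$ such that $G_0^k(z_*)=0$ and $0<\|z_*\|<\rho_5/2$.

For $\rho'\in(0,\rho_5)$ put $D=B_{3KL\rho'}(z_*)$. Choose $\rho'$ so small that $3L\rho'\le\delta_0$, $D\subset\{\|w\|<\rho_5\}$, and the distance between $D$ and $B_{\rho'}$ exceeds $6KLC_3\rho'$. Then an arc $[w,w']$ with both ends in one of these two balls misses the other.

If $\|a\|,\|z\|<\rho'$, then $\|G_a^k(z)-G_a^k(z_*)\|\le3L\rho'$. So the fibre through $z$ contains a point $b\in D$. Let $U_1,U_2,\dots$ be a base of open subsets of $\{\|w\|<\rho'\}$, and let $\varphi_j(w)=\min\{1,d(w,\mathbb R^{n+1}\setminus U_j)\}$. Define

$$\theta'(a,z)=\sum_{j\ge1}2^{-j}\max_{w\in[b,z]}\varphi_j(w).$$

This does not depend on $b$: for another choice $b'$ we have $[b,z]\subset[b,b']\cup[b',z]$, and $[b,b']$ misses $B_{\rho'}$. Continuity of $\theta'$ follows from (C) and compactness of $D$.

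Finally, let $z\ne z'$ lie in one fibre and have norms less than $\rho'$. Since $b\notin[z,z']$, by (D) we may assume that $z\in[b,z']$. Then $[b,z]\subset[b,z']$ and $z'\notin[b,z]$. Some $U_j$ contains $z'$ and misses $[b,z]$, so $\theta'(a,z)<\theta'(a,z')$. The assertion holds for $k$ with $C_3,\rho',\theta'$. □

**Proof of Theorem 3.1:** Apply Proposition 3.3 with $k=n$. Setting $a=0$ in (4) proves the last assertion of the theorem.

Write the inverse of (4) on the cube as $(a,t,y)\mapsto(a,\zeta(a,t,y))$, and put $e(a,y)=\max_i|y_i-f_i(a_i)|$. For $(a,y)$ near the origin with $e(a,y)>0$, let

$$I(a,y)=\{t:\ \|\zeta(a,t,y)\|<2Ke(a,y)\}.$$

This set is nonempty by Lemma 3.2(i). For each $t$, the set $\{(a,y):t\in I(a,y)\}$ is open. A partition of unity therefore gives a continuous function $t(a,y)\in\operatorname{conv}I(a,y)$ on $\{e>0\}$. Put $h(a,y)=\zeta(a,t(a,y),y)$, so that $f_i(a_i+h)=y_i$ for all $i$.

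The number $t(a,y)$ lies between some $t',t''\in I(a,y)$. The corresponding points of the fibre coincide or are joined in it by an arc of diameter at most $4KCe(a,y)$. For $(a,y)$ sufficiently small, this arc stays in the chart. The coordinate $\theta$ takes all values between $t'$ and $t''$ on it, so it contains $h(a,y)$. Hence

$$\|h(a,y)\|\le2K(1+2C)\,e(a,y).$$

Setting $h=0$ where $e=0$ completes the required continuous function. □

Rademacher's theorem yields the following consequence.

**Corollary 3.4:** *Let $n\le m\le n+1$, and let $f$ be Lipschitz and metrically multi-regular near each point of an open set $U\subset\mathbb R^m$. Then the points near which $f$ is continuously multi-regular form an open subset of $U$ of full measure.*

**Remark 1:** Differentiability cannot be omitted from Theorem 3.1. The function $|u|-|v|$ is metrically regular on $\mathbb R^2$. Continuous regularity near $0$ would carry the segment from $(-t,0)$ to $(t,0)$, for small $t>0$, to a path with the same ends in $\{|u|-|v|=t\}$. There is no such path.

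## 4. Mappings which are nowhere continuously regular

Both examples in this section use one mapping. Its construction is in the spirit of the elimination of definite folds in [15].

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and write $(z,s)=(\rho e^{\mathrm i\varphi},s)$. On the half-plane $\rho\ge0$ define

$$\mu=\max\{\rho,|s|\},\qquad \xi=\mu-1+\mathrm i\,s\min\{1,(3-\mu)_+\},\qquad \psi=\min\{\rho,\ 2|\rho-1|+2|s|\},$$

where $t_+=\max\{t,0\}$. The only zero of $\xi$ is $q=(1,0)$. Put $\omega=\xi/|\xi|$ away from $q$, and let

$$F(\rho e^{\mathrm i\varphi},s)=\psi(\rho,s)\,\omega(\rho,s)\,e^{\mathrm i\varphi},$$

with $F=0$ on the circle $O=\{\rho=1,\ s=0\}$.

**Lemma 4.1:** *The mapping $F:\mathbb R^3\to\mathbb C$ is Lipschitz and satisfies $(D_c)$ everywhere for some $c>0$. It equals $z$ for $\mu\ge3$. Its zero set is the union of the axis $\{z=0\}$ and the circle $O$.*

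**Proof:** The last two assertions follow from the formulas. By compactness of $\{\mu\le3\}$, it remains to check that $F$ is Lipschitz and metrically regular near each point.

For $\rho<2/3$ we have $F=z\,\omega(|z|,s)$. For fixed $s$, this mapping has the inverse $y\mapsto y\,\overline{\omega(|y|,s)}$, which is Lipschitz uniformly in $s$.

Near $q$ we have $\xi=\rho-1+\mathrm is$ and $\psi\omega=2(|\operatorname{Re}\xi|+|\operatorname{Im}\xi|)\,\xi/|\xi|$. This is a bi-Lipschitz homeomorphism in the variable $\xi$, which settles the points near $O$.

Near any remaining point, $\psi=|F|$ is bounded away from zero and $\omega$ is Lipschitz. The function $\psi$ increases at rate at least $1$ along $(1,2)$ if $s\ge0$, and along $(1,-2)$ if $s\le0$. It decreases at rate at least $1$ under unit-speed motion towards the axis or towards $q$, according to which term attains the minimum. Thus, to reach a nearby value $y$, one can first change $(\rho,s)$ so that $|F|=|y|$ and then adjust $\varphi$. Both moves have length $O(|y-F(z,s)|)$, locally uniformly. □

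**Example 4.2** For $j\ge3$ let $\varepsilon_j=4^{-j}$. The cylinders $\max\{|z|,|s-2^{-j}|\}\le3\varepsilon_j$ are pairwise disjoint. Put

$$f(z,s)=\varepsilon_jF\big(z/\varepsilon_j,\ (s-2^{-j})/\varepsilon_j\big)$$

on the $j$th cylinder, and $f(z,s)=z$ elsewhere.

The mappings obtained by using finitely many cylinders have a common Lipschitz constant and satisfy $(D_c)$. They converge uniformly to $f$, so $f$ is Lipschitz and satisfies (2). Moreover, $f(z,s)=z+O(\|(z,s)\|^2)$, so $f$ is differentiable at $0$.

The set $f^{-1}(0)$ consists of the axis and a sequence of circles converging to $0$, each of which is a component. If $f$ were continuously regular near $0$, the mapping $x\mapsto x+h(x,0)$ would send a ball to a connected subset of $f^{-1}(0)$ containing $0$ and one of these circles. This is impossible.

Appending linear equations in new variables gives such an example for every $m=n+1\ge3$.

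**Theorem 4.3:** *Let $n\ge1$ and $m\ge n+2$. There is a Lipschitz mapping $f:\mathbb R^m\to\mathbb R^n$ which satisfies (1) for all $x_1,\dots,x_n,y$ with a single constant $\kappa$, and is not continuously regular near any point.*

**Proof:** First let $n=1$ and $m=3$. The function $\Gamma=\operatorname{Re}F$ is Lipschitz, globally metrically regular and piecewise smooth. It vanishes on $O$.

On the curve $s\mapsto\big(\tfrac12\overline{\omega(1/2,s)},s\big)$, $|s|\le4$, we have $\Gamma=1/2$. Close this curve by the polygonal line through $(1/2,4)$, $(4,4)$, $(4,-4)$ and $(1/2,-4)$. We obtain a closed Lipschitz curve $J$ on which $\Gamma>0$. It crosses the flat disc bounded by $O$ exactly once. Hence $O$ and $J$ have linking number $\pm1$, and $O$ is not contractible in $\mathbb R^3\setminus J$.

Given $0<c<1<\Lambda$, call a function *admissible* if it is $\Lambda$-Lipschitz, satisfies $(D_c)$ everywhere, and is $C^1$ with gradient norm in $(c,\Lambda)$ on a dense open set. Fix $c$ and $\Lambda$ so that $\Gamma$ is admissible. We show that a copy of $\Gamma$ can be inserted into any admissible function $u$, inside any given ball, without losing admissibility.

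Choose $x_0$ in the interior of that ball and in the dense open set associated with $u$. Put

$$v=\nabla u(x_0),\qquad e=v/\|v\|,\qquad \ell(x)=u(x_0)+\langle e,x-x_0\rangle.$$

For $\eta>0$, choose a small ball about $x_0$ on which $u$ is $C^1$ and $\|\nabla u-v\|\le\eta$. Take a smooth function $\chi$ supported in its interior, with $0\le\chi\le1$, $\chi=1$ near $x_0$, and $\|x-x_0\|\,\|\nabla\chi(x)\|\le\eta$. A slowly varying function of $\log\|x-x_0\|$ will do. The gradient of $u+\chi(\ell-u)$ is

$$(1-\chi)\nabla u+\chi e+(\ell-u)\nabla\chi.$$

On the small ball, it lies within $(1+2\Lambda)\eta$ of the segment joining $v$ and $e$. For small $\eta$, its norm therefore lies in $(c,\Lambda)$. The new function is admissible and equals $\ell$ near $x_0$.

Choose orthonormal coordinates $(z,s)$ centered at $x_0$ in which $\ell=u(x_0)+\operatorname{Re}z$. Near $x_0$, replace $\ell$ by $u(x_0)+\varepsilon\Gamma(\cdot/\varepsilon)$. Here $\varepsilon$ is so small that the scaled copies of $\{\mu\le3\}$ and $J$ lie in an open ball on which $\chi=1$. The result is again admissible.

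Now enumerate a base of open balls in $\mathbb R^3$ and start with $u_0=\operatorname{Re}z$. Obtain $u_j$ from $u_{j-1}$ by an insertion inside the $j$th ball. Make it within a ball of radius at most $2^{-j}$ which misses all previously inserted copies of $O$ and $J$. This is possible because those copies are compact and nowhere dense. Denote the new copies by $O_j$ and $J_j$.

The functions $u_j$ converge uniformly to a $\Lambda$-Lipschitz function $u$, which satisfies (2) by Lemma 2.1. Later insertions do not change the values on $O_j\cup J_j$. Thus $u$ equals a constant $y_j$ on $O_j$ and exceeds $y_j$ on $J_j$.

Suppose that $u$ is continuously regular near some $x^\circ$. There are circles $O_j$ in arbitrarily small balls about $x^\circ$. For such a circle, $x\mapsto x+h(x,y_j)$ maps the flat disc bounded by $O_j$ into $u^{-1}(y_j)\subset\mathbb R^3\setminus J_j$ and fixes $O_j$. This contradicts the linking of $O_j$ and $J_j$.

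For general $m$ and $n$, take $f(x)=(u(x^1,x^2,x^3),x^4,\dots,x^{n+2})$. The equations involve disjoint groups of variables, so (1) holds globally. A continuous correction for $f$ would give one for $u$. □

## 5. Uniform metric regularity and implicit functions

The obstructions in Section 4 rely on the error bound, which forces solutions to stay fixed. We now drop this requirement.

A function $g:\mathbb R^k\times\mathbb R^l\to\mathbb R$ with $g(0,0)=0$ is *uniformly metrically regular* near the origin [6, Section 3] if, for some $\kappa$ and all small $p,x,y$,

$$d\big(x,\{x':g(p,x')=y\}\big)\le\kappa\,|g(p,x)-y|. \tag{5}$$

**Theorem 5.1:** *There is a Lipschitz function $g:\mathbb R^2\times\mathbb R^3\to\mathbb R$ of $p$ and $x=(t,u,v)$ such that*

*(i) estimate (5) holds for all $p,x,y$ with a single constant $\kappa$;*

*(ii) $|g(p,x)-t|\le32\|p\|^2$, so that $g$ is differentiable at the origin;*

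*(iii) the equation $g(p,x(p))=0$ has no continuous solution on any neighborhood of $p=0$.*

The construction starts from an equation whose solution must jump between the branches of a zigzag. The variables $u$ and $v$ remove the local extrema of the zigzag. This opens passages between the branches, but each passage is available only on a small set of parameters.

**Proof:** *Step 1. The basic equation.* Let $Q=[-5,5]^2$, $\eta=1/10$, $\beta(u)=d(u,2\mathbb Z)\in[0,1]$, and

$$\phi(t)=\begin{cases}t+2,&t\le-1,\\-t,&|t|\le1,\\t-2,&t\ge1.\end{cases}$$

Cover $Q$ by discs $B_\eta(q_1),\dots,B_\eta(q_N)$ with $N\ge5$. Put

$$M=10N,\qquad d_j(u)=\beta(u-2j/N),\qquad\lambda_j(p)=M(\|p-q_j\|-\eta)_+.$$

For $p=(p_1,p_2)\in Q$ define

$$A^+=\max_{1\le j\le N}\Big[\max\big\{\phi(t)+\eta(2-d_j(u)),\ t+3-Md_j(u)\big\}-\lambda_j(p)\Big],$$

$$A^-=\min_{1\le j\le N}\Big[\min\big\{\phi(t)-\eta(2-d_j(u)),\ t-3+Md_j(u)\big\}+\lambda_j(p)\Big],$$

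$$H(p,x)=\beta(v)A^++(1-\beta(v))A^--p_1.$$

Since $|\phi(t)-t|\le2$ and some $\lambda_j(p)$ vanishes,

$$t-3\le A^-\le\phi(t)-\eta,\qquad\phi(t)+\eta\le A^+\le t+3. \tag{6}$$

Hence $H-t$ is Lipschitz and $|H-t|\le8$. Also, $H$ is $1$-Lipschitz in $t$.

*Step 2. Regularity.* At each point, $H$ increases at rate at least $\eta$ along one of the coordinate directions $\pm u$, $\pm v$, $+t$. There are three cases.

- If $\beta(v)<1$, increase $\beta(v)$ and use $A^+-A^-\ge2\eta$.
- If $\beta(v)=1$ and an index $j$ attaining the maximum in $A^+$ has $d_j(u)>0$, decrease $d_j(u)$. Both expressions in the $j$th term increase at rate at least $\eta$.
- If $\beta(v)=1$ and such an index has $d_j(u)=0$, the $j$th term equals $t+3-\lambda_j(p)$. Increase $t$.

Symmetrically, using $A^-$ when $\beta(v)=0$, the function $H$ decreases at rate at least $\eta$ along one of $\pm u$, $\pm v$, $-t$.

Let $\pi$ be the nearest-point projection onto $Q$, and let $\chi(p)=(1-d(p,Q))_+$. For all $p\in\mathbb R^2$ put

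$$R(p,x)=\chi(p)\big(H(\pi(p),x)-t\big).$$

This function is Lipschitz, is bounded by $8$, and vanishes for $p\notin[-6,6]^2$. Consider $t+R=\chi H+(1-\chi)t$. If $\chi\ge1/3$, the directions just found increase and decrease it at rate at least $\eta/3$. If $\chi<1/3$, the directions $\pm t$ do so at rate at least $1-2\chi>1/3$. Thus $x\mapsto t+R(p,x)$ satisfies $(D_{\eta/4})$ everywhere, for every $p$.

*Step 3. The equation $H=0$ has no continuous solution on $Q$.* Suppose that $(t(p),u(p),v(p))$ is one. Then $A^-\le p_1\le A^+$ along it, and (6) gives $|t(p)-p_1|\le3$. In particular,

$$t\le-2\ \text{ on the left side of }Q,\qquad t\ge2\ \text{ on the right side.} \tag{7}$$

Define

$$E_j=\{p\in Q:\ d_j(u(p))\le1/(2N),\ \|p-q_j\|\le2\eta\}.$$

These sets are compact and have diameter at most $4\eta$. They are pairwise disjoint, because the points $2j/N$ are at least $2/N$ apart modulo $2$.

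If $p_1>\phi(t(p))+2\eta$, then $A^+>\phi(t)+2\eta$. Hence, for some $j$,

$$t+3-Md_j(u)-\lambda_j(p)>\phi(t)\ge t-2.$$

Thus $Md_j(u)+\lambda_j(p)<5$. Since $5/M=1/(2N)\le\eta$, this implies $p\in E_j$. The same conclusion follows from $A^-$ if $p_1<\phi(t(p))-2\eta$. Therefore

$$|p_1-\phi(t(p))|\le2\eta\qquad\text{for }p\notin E_1\cup\dots\cup E_N. \tag{8}$$

Let $T\subset Q$ be a continuum joining the horizontal sides, on which $t$ has a constant value $\tau$. We claim that

$$|p_1-\phi(\tau)|\le6\eta<1\qquad\text{on }T. \tag{9}$$

Only points of the sets $E_j$ need attention. If $T\cap E_j$ is nonempty, it is a proper closed subset of the connected set $T$. It therefore contains a limit of points of $T\setminus E_j$. These points eventually lie outside all the $E_i$, so the inequality in (8) holds at their limit. As $\operatorname{diam}E_j\le4\eta$, we obtain (9).

By (7), every path between the vertical sides of $Q$ meets $\{t=1\}$. By (T4), this level set contains a continuum $T$ joining the horizontal sides. Since $\phi(1)=-1$, (9) places $T$ in the left half $Q'=[-5,0]\times[-5,5]$.

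Since $\phi(-1)=1$, (9) also shows that $Q'\cap\{t=-1\}$ contains no continuum joining the horizontal sides. By (T4), some path in $Q'$ joins its vertical sides and avoids $\{t=-1\}$. By (7), $t<-1$ along this path, so it misses $T$. This contradicts (T4) for the set $T\subset Q'$.

*Step 4. Localization.* For $j\ge4$ let $\varepsilon_j=4^{-j}$ and $p^j=(2^{-j},0)$. Put

$$g(p,x)=t+\sum_{j\ge4}\varepsilon_jR\big((p-p^j)/\varepsilon_j,\ x/\varepsilon_j\big).$$

The $j$th term vanishes unless $p\in p^j+\varepsilon_j[-6,6]^2$. These squares are pairwise disjoint and the terms have a common Lipschitz constant, so $g$ is Lipschitz. Step 2 and Lemma 2.1 give (i) with $\kappa=40$.

On the $j$th square, $\|p\|\ge2^{-j-1}$ and $|g-t|\le8\varepsilon_j$, which gives (ii).

Every neighborhood of $0$ contains some square $p^j+\varepsilon_jQ$. After rescaling, a continuous solution on that square would contradict Step 3. This proves (iii). □

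If $g$ is Lipschitz and satisfies (5), then the system

$$f(p,x)=(g(p,x),p_1,\dots,p_k) \tag{10}$$

is metrically multi-regular near the origin, and globally so if (5) is global. Indeed, the last $k$ equations in (1) determine the $p$-part of $h$, whose components are their residuals. This shift changes the residual of the first equation by at most a constant multiple of the largest residual. The $x$-part of $h$ is then provided by (5).

**Corollary 5.2:** *Let $n\ge3$ and $m\ge n+2$. There is a Lipschitz mapping $f:\mathbb R^m\to\mathbb R^n$, metrically multi-regular near every point and differentiable at $0$, which has no continuous right inverse on any neighborhood of $f(0)=0$.*

**Proof:** For $n=3$ and $m=5$, use (10) with the function from Theorem 5.1. A continuous right inverse, evaluated at $(0,p_1,p_2)$, would give a continuous solution of $g(p,x)=0$. For larger dimensions, append linear equations in new variables and add dummy variables. □

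**Corollary 5.3:** *For integers $k,l\ge1$, the following conditions are equivalent:*

*(i) for every $g:\mathbb R^k\times\mathbb R^l\to\mathbb R$ which is Lipschitz and uniformly metrically regular near the origin, and differentiable at the origin with $g(0,0)=0$, the equation $g(p,x(p))=0$ has a continuous solution near $p=0$ with $x(0)=0$;*

*(ii) $k=1$ or $l\le2$.*

**Proof:** If $k\ge2$ and $l\ge3$, Theorem 5.1 with dummy variables disproves (i). If $l\le2$, system (10) has $k+1$ equations and $k+l\le k+2$ unknowns. Apply Theorem 3.1 with all $x_i=0$ and $y=(0,p)$. If $k=1$, apply Lemma 2.2 to (10) with $e=(0,1)$. □

**Remark 1:** For $n=1$, a continuous metrically regular function always has a Lipschitz local right inverse, by Lemma 2.2. We do not know whether Corollary 5.2 extends to $n=2$. For continuous corrections satisfying the error bound (1), Theorems 3.1 and 4.3 cover all pairs $m\ge n$.

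## References

[1] A.V. Arutyunov, B.S. Mordukhovich, and S.E. Zhukovskiy, *Coincidence points of parameterized generalized equations with applications to optimal value functions*, arXiv:2203.11435 (2022).

[2] S. Bates, W.B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman, *Affine approximation of Lipschitz functions and nonlinear quotients*, Geom. Funct. Anal. 9 (1999), pp. 1092–1127.

[3] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York 1983. (General background on Lipschitz mappings.)

[4] M. Csörnyei, *Can one squash a space into the plane without squashing?*, Geom. Funct. Anal. 11 (2001), pp. 933–952.

[5] A.V. Dmitruk and A.Y. Kruger, *Metric regularity and systems of generalized equations*, J. Math. Anal. Appl. 342 (2008), pp. 864–873.

[6] A.V. Dmitruk and A.Y. Kruger, *Extensions of metric regularity*, Optimization 58 (2009), pp. 561–584.

[7] A.L. Dontchev, *An inverse function theorem for metrically regular mappings*, arXiv:math/0209222 (2002).

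[8] H. Halkin, *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM J. Control 12 (1974), pp. 229–236.

[9] W.B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman, *Uniform quotient mappings of the plane*, Michigan Math. J. 47 (2000), pp. 15–31.

[10] K. Kuratowski, *Topology*, Vol. II, Academic Press, New York 1968.

[11] R.L. Moore, *Concerning triods in the plane and the junction points of plane continua*, Proc. Nat. Acad. Sci. USA 14 (1928), pp. 85–88.

[12] M.H.A. Newman, *Elements of the Topology of Plane Sets of Points*, 2nd ed., Cambridge University Press, Cambridge 1951.

[13] H.V. Ngai, A.Y. Kruger, and M. Théra, *Slopes of multifunctions and extensions of metric regularity*, Vietnam J. Math. 40 (2012), pp. 355–369.

[14] B. Randrianantoanina, *On the structure of level sets of uniform and Lipschitz quotient mappings from $\mathbb R^n$ to $\mathbb R$*, Geom. Funct. Anal. 13 (2003), pp. 1329–1358. (The descending-path estimate in Step 2 of Proposition 3.3 adapts Lemma 3.3 of that paper, which follows [9, Lemma 5.3].)

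[15] O. Saeki, *Elimination of definite fold*, Kyushu J. Math. 60 (2006), pp. 363–382.

[16] H. Whitney, *Regular families of curves*, Ann. of Math. 34 (1933), pp. 244–270.
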